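# A Short Proof of Polylogarithmic Quantum Regret for Infinite Horizon Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganguly, Xu and Aggarwal introduced Q-UCRL, an optimistic quantum algorithm for average-reward Markov Decision Processes (MDPs), and stated a regret bound of $\tilde{\mathcal O}(S^5A^4T_{\rm mix})$. We give a short proof of the stronger bound $\tilde{\mathcal O}(S^3A^2T_{\rm mix})$ under the same assumptions. The proof solves one linear system in the true Markov chain and never forms a value function for the optimistic model. Apart from elementary facts about finite Markov chains, it imports only the guarantee of the quantum mean estimator. The printed confidence parameters of Q-UCRL need a correction, because we show that they make its planning problem infeasible for large horizons. We use the values, up to a constant factor, that appear in the original analysis.

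## 1. Introduction

Quantum mean estimation reaches accuracy about $1/n$ with $n$ queries, where classical sampling reaches $1/\sqrt n$. In Reinforcement Learning (RL), the regret of an optimistic agent is governed by the sum of its confidence radii along its trajectory. The faster rate should therefore reduce the regret over $T$ rounds from $\sqrt T$ to a power of $\log T$.

Ganguly, Xu and Aggarwal (2025), cited below as GXA, developed this idea for average-reward MDPs with $S$ states, $A$ actions and expected hitting times at most $T_{\rm mix}$. Their Theorem 1 states that the expected regret of Q-UCRL is

$$
\mathcal O\Big(S^5A^4\,T_{\rm mix}\log^3\!\Big(\frac{T}{SA}\Big)\log^{1/2}(T\sqrt S)\,\log(S^2AT)\Big). \tag{1}
$$

Given the estimator, the main difficulty is classical. Errors in the model must be converted into lost reward, at the cost of a single factor $T_{\rm mix}$. The usual method constructs a bias function for the optimistic model and bounds its span. This takes work, because the optimistic chain can be reducible and the hitting-time assumption does not apply to it.

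We work in the true chain. We add to the reward the multiple $\lambda$ of the confidence radius that raises the current policy's average reward exactly to the optimum. The Poisson equation for this modified reward then has a solution of span at most $T_{\rm mix}$. Averaging the same equation against the planner's occupancy measure gives $\lambda\le T_{\rm mix}$.

This paper makes three contributions.

1. **A simpler proof.** The argument just described (Lemma 3) replaces the discounted limits, the regret decomposition, the two Bellman-error lemmas and the optimistic-bias lemma used by GXA. One harmonic sum (Lemma 4) bounds both the number of epochs and the sum of the radii.
2. **A sharper bound.** Theorem 1 has explicit constants and improves (1) by a factor of order $S^2A^2\log(T/SA)$.
3. **Corrected parameters.** With its printed radius, Q-UCRL has no policy to play once $T$ is large (Appendix A). Thus (1) cannot be proved for the literal pseudocode. We prove it after matching the radius and failure probability to those in GXA's analysis, as specified in Section 4. The estimator, the epoch rule and the form of the planning problem are unchanged.

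## 2. Related Work and Preliminaries

**Infinite Horizon Reinforcement Learning:** Our outer argument, which combines optimism, doubling epochs and a telescoping potential, comes from the analysis of UCRL2 by Jaksch, Ortner and Auer (2010). The difference lies in how the potential is obtained. Three earlier approaches are relevant.

- The UCRL2 analysis builds an extended MDP, proves that value iteration converges on it, and bounds the span of the iterates by the diameter. It covers all communicating MDPs. It uses a policy that is greedy at every state, which a policy read from an occupancy measure need not be.
- GXA follow Agarwal, Bai and Aggarwal (2022). They import a Bellman-error identity, a bound on that error, and a span bound for the optimistic bias. Chen, Jain and Luo (2022) discuss why span bounds for estimated models are delicate.
- Perturbation theory (Schweitzer, 1968; Cho and Meyer, 2000) needs only the true chain, and Auer and Ortner (2006) used it to bound regret. Applied directly, it weights the model errors by the optimistic occupancy measure. Passing to the true measure by the worst-case ratio loses another factor of order $T_{\rm mix}$.

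Lemma 3 stays in the true chain and avoids this loss. Its ingredients are known. Step 1 of its proof is the evaluation equation of a semi-Markov reward process (Puterman, 1994, Chapter 11), with the radii as holding times. Step 2 is a standard hitting-time estimate; see, for example, Zurek and Chen (2026, Lemma C.1). Step 3 is the averaging identity of perturbation theory. We have not seen them combined in this way, and we prove all three.

**Quantum Mean Estimation:** Let $p$ be a distribution on $d\ge2$ points, and let $U_p$ be a unitary with $U_p|0\rangle=\sum_i\sqrt{p_i}\,|i\rangle$. A *quantum experiment* is one application of $U_p$ or $U_p^{-1}$. We use the bounded multivariate estimator with $L_2=1$, applied to the random vector that equals the $i$-th basis vector with probability $p_i$.

**Lemma 1** (Cornelissen, Hamoudi and Jerbi, 2022, Theorem 3.3). *Given $n\ge1$ and $\delta\in(0,1)$, the algorithm* QBounded *performs $\mathcal O(n\log^{1/2}(n\sqrt d))$ quantum experiments and returns $\tilde p\in\mathbb R^d$ such that*

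$$
\mathbb P\Big[\|\tilde p-p\|_\infty\le \frac{\log(d/\delta)}{n}\Big]\ge1-\delta .
$$

Cornelissen et al. write the cost as $\tilde{\mathcal O}(n)$, and we quote the explicit form used by GXA. The cost enters our proof only through the number $C$ in Section 4.

**Quantum Reinforcement Learning:** Zhong et al. (2024) and Ganguly et al. (2023) give polylogarithmic regret bounds for episodic MDPs. Ambainis, Doriguello and Lim (2025) also treat average rewards and improve the dependence on $S$ and $A$. They use different algorithms and allow offline phases in which any state-action pair can be queried, so their results do not imply (1).

## 3. Problem Formulation

The MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, an unknown kernel $P(s'|s,a)$ and rewards $r(s,a)\in[0,1]$. We take $S\ge2$, since with one state nothing is unknown. Logarithms are natural.

Policies are stationary and may be randomized. For a policy $\pi$ and a function $f$ on $\mathcal S\times\mathcal A$, write

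$$
f_\pi(s)=\sum_a\pi(a|s)f(s,a),\qquad P_\pi(s,s')=\sum_a\pi(a|s)P(s'|s,a).
$$

For $h:\mathcal S\to\mathbb R$, write $(Ph)(s,a)=\sum_{s'}P(s'|s,a)h(s')$.

**Quantum transition oracle:** In round $t$ the agent sees $s_t$, plays $a_t$, and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. The visit also entitles it to one quantum experiment for $P(\cdot|s_t,a_t)$, which it performs at the end of the epoch. GXA call these resources quantum samples and count each as one experiment when invoking Lemma 1. We use the same accounting. The lemma requires access to the unitary, and we make no claim about a model that supplies only copies of the prepared state.

**RL regret formulation:** Let $T_{\pi,s\to s'}$ be the time the chain $P_\pi$ takes to reach $s'$ from $s$. We make the two assumptions of GXA.

**Assumption 1.** $T_{\rm mix}:=\max_{\pi,s,s'}\mathbb E[T_{\pi,s\to s'}]<\infty$.

**Assumption 2.** The agent knows $r$.

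Restricting Assumption 1 to deterministic policies gives the same hitting-time bound (Appendix B). The assumption makes every $P_\pi$ irreducible. If $\mu_\pi$ is its stationary distribution, the average reward of $\pi$ is $\Gamma_\pi=\langle\mu_\pi,r_\pi\rangle$. With $\Gamma^*=\max_\pi\Gamma_\pi$, the regret is

$$
\mathcal R_{[0,T-1]}=T\Gamma^*-\mathbb E\sum_{t=0}^{T-1}r(s_t,a_t).
$$

An *occupancy measure* of a kernel $P'$ is a probability distribution $\rho$ on $\mathcal S\times\mathcal A$ whose marginal $\rho(s)=\sum_a\rho(s,a)$ satisfies

$$
\rho(s')=\sum_{s,a}\rho(s,a)P'(s'|s,a)\qquad\text{for all }s'. \tag{2}
$$

For an optimal policy $\pi^*$, the distribution $\rho^*(s,a)=\mu_{\pi^*}(s)\pi^*(a|s)$ is an occupancy measure of $P$, and $\langle\rho^*,r\rangle=\Gamma^*$.

## 4. Algorithmic Framework

Q-UCRL runs in epochs $e=1,\dots,E$, the last of which is cut off after round $T-1$. Let $N_e(s,a)$ count the visits to $(s,a)$ before epoch $e$, and let $\nu_e(s,a)$ count those during it. Put $N_e^+=\max\{1,N_e\}$.

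As in GXA, let $C=c\log^{1/2}(T\sqrt S)$. The absolute constant $c$ is chosen so that $C\ge1$ and QBounded uses at most $Cn$ experiments when $d=S$ and $1\le n\le T$. Set

$$
\delta=\frac1{S^2AT^7},\qquad b=14\,CS\log(S^2AT),\qquad \beta_e(s,a)=\frac{b\,e}{N_e^+(s,a)}. \tag{3}
$$

**Algorithm 1 (Q-UCRL).** Start with $N_1=0$ and $\hat P_1=0$. Repeat the following for $e=1,2,\dots$ until $T$ rounds have been played.

1. *Plan.* Choose $(\rho_e,P_e)$ to maximize $\langle\rho_e,r\rangle$, where $\rho_e$ is an occupancy measure of the kernel $P_e$ and
$$
\|P_e(\cdot|s,a)-\hat P_e(\cdot|s,a)\|_1\le\beta_e(s,a)\qquad\text{for all }(s,a). \tag{4}
$$
Put $\pi_e(a|s)=\rho_e(s,a)/\rho_e(s)$. Choose $\pi_e(\cdot|s)$ arbitrarily where $\rho_e(s)=0$, and everywhere if the problem is infeasible.

2. *Act.* Play $a_t\sim\pi_e(\cdot|s_t)$ until some pair has $\nu_e(s,a)=N_e^+(s,a)$.

3. *Estimate.* For each pair, obtain $\tilde P_{e+1}(\cdot|s,a)$ from QBounded with parameters $n=\lfloor\nu_e(s,a)/C\rfloor$ and $\delta$. The output is $0$ when $n=0$. Then set, pair by pair,
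$$
N_{e+1}=N_e+\nu_e,\qquad \hat P_{e+1}=\frac{N_e\hat P_e+\nu_e\tilde P_{e+1}}{N_{e+1}^+}. \tag{5}
$$

**Details on the confidence parameters:** GXA print the radius $7S\log(S^2At_e)/N_e^+$ and the failure probability $1/(S^2At_e^7)$, where $t_e$ is a time counter. Equation (3) makes two changes.

First, the radius is multiplied by $2Ce$. The estimation error in GXA's Lemma 3 carries the factor $Ce$, but their printed radius omits it, although their proof needs $P$ to satisfy (4). Our $\beta_e$ is within a factor of two of the error bound in their Lemma 4, from which they compute (1).

Second, $t_e$ is replaced by $T$. A failed early estimate stays in the average (5) permanently, so its probability should be small relative to the whole horizon. GXA likewise use confidence $1-T^{-6}$ in their final Bellman-error bound. The agent needs no new information, since $C$ already depends on $T$.

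## 5. Theoretical Results

Call epoch $e$ *valid* if the true kernel $P$ satisfies (4) in place of $P_e$. Validity is determined at the start of the epoch. The first step follows the estimate in GXA's Lemma 3.

**Lemma 2.** *With probability at least $1-T^{-6}$, every epoch is valid.*

*Proof.* There are at most $SAT$ calls to QBounded. Given the history before a call, its parameter $n$ is fixed, so Lemma 1 applies conditionally. Hence, with probability at least $1-SAT\delta\ge1-T^{-6}$, every call with $n\ge1$ meets its error bound. Assume this event and fix a pair $(s,a)$, which we omit from the notation.

If the call after epoch $i$ has $n\ge1$, then $\nu_i\le2Cn$, and so

$$
\nu_i\|\tilde P_{i+1}-P\|_1\le 2CS\log(S/\delta)\le b .
$$

If $n=0$, the left side equals $\nu_i<C\le b$. Unrolling (5) now gives

$$
N_e\|\hat P_e-P\|_1=\Big\|\sum_{i<e}\nu_i(\tilde P_{i+1}-P)\Big\|_1\le b\,e .
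$$

This proves the claim when $N_e\ge1$. When $N_e=0$, we have $\|\hat P_e-P\|_1=1\le\beta_e$. ∎

**Regret in terms of confidence radii:** The next lemma is the main step. Up to a term that telescopes, an optimistic policy loses at most $T_{\rm mix}$ times the radius in each round.

**Lemma 3.** *Let $\beta:\mathcal S\times\mathcal A\to(0,\infty)$, and let $P'$ be a kernel with*

$$
\|P'(\cdot|s,a)-P(\cdot|s,a)\|_1\le2\beta(s,a)\qquad\text{for all }(s,a).
$$

*Let $\rho$ be an occupancy measure of $P'$ with $\langle\rho,r\rangle\ge\Gamma^*$, and let $\pi$ be any policy with $\rho(s,a)=\rho(s)\pi(a|s)$. Then there is $h:\mathcal S\to[0,T_{\rm mix}]$ such that, at every state,*

$$
\Gamma^*-r_\pi\le T_{\rm mix}\,\beta_\pi+P_\pi h-h. \tag{6}
$$

The proof is in Appendix C.

**Remark 1.** The kernel $P'$ may be reducible, $P_\pi$ may be periodic, and $\rho$ may vanish on some states. Since (6) holds state by state, it also covers the rounds just after a policy change, when the chain is not stationary.

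To sum the radii, let $e(t)$ be the epoch containing round $t$, and define

$$
W=\sum_{t=0}^{T-1}\frac1{N^+_{e(t)}(s_t,a_t)},\qquad K=1+2SA\log\Big(1+\frac{2T}{SA}\Big).
$$

**Lemma 4.** *On every trajectory, $E\le1+W\le K$.*

The proof, a version of the usual doubling count, is in Appendix D. These lemmas give the regret bound.

**Theorem 1.** *Under Assumptions 1 and 2, for every initial state and every $T\ge1$, Q-UCRL with the parameters (3) satisfies*

$$
\mathcal R_{[0,T-1]}\le T_{\rm mix}\,b\,K^2+1. \tag{7}
$$

*In particular, for $T\ge2SA$,*

$$
\mathcal R_{[0,T-1]}=\mathcal O\Big(S^3A^2\,T_{\rm mix}\log^2\!\Big(\frac{T}{SA}\Big)\log^{1/2}(T\sqrt S)\,\log(S^2AT)\Big), \tag{8}
$$

*and therefore the bound (1) holds.*

The proof is in Appendix E.

**Remark 2.** A condition such as $T\ge2SA$ is implicit in (1), which vanishes at $T=SA$. The explicit bound (7) needs no such condition.

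## 6. Conclusions

The polylogarithmic regret of Q-UCRL follows from the estimator's guarantee, one Poisson equation in the true chain, and a harmonic sum. Lemma 3 does not use the maximality of the planner's solution, only that its value is at least $\Gamma^*$. It may therefore be useful for planners with side constraints, where Chen, Jain and Luo (2022) identify the optimistic bias as a main obstacle.

## Impact Statement

This work concerns the analysis of an existing algorithm, and we foresee no direct societal effects.

## Appendix A: Infeasibility of the Printed Optimization Problem

Appendices A and B concern the formulation of the theorem. The proof of Theorem 1 does not use them.

**Proposition 1.** *Fix $S$ and $A$. Suppose (4) uses the radius $7S\log(S^2At_e)/N_e^+$, where $t_e$ is any number between $1$ and the number of rounds already played. For all sufficiently large $T$, every run on every MDP reaches an infeasible planning problem.*

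This covers both readings of $t_e$ in GXA: the elapsed time and the length of the last epoch.

*Proof.* Choose an integer $t_0$, depending only on $S$ and $A$, such that $t/(SA)>7S\log(S^2At)$ for all $t\ge t_0$. Take $T$ so large that both $T$ and $C$ exceed $2t_0+SA$.

An epoch that starts after $u$ rounds lasts at most $\sum_{s,a}N_e^+(s,a)\le u+SA$ rounds. Hence some epoch ends after $t$ rounds in total, where $t_0\le t\le2t_0+SA$.

Since $t<C$, every estimate so far had $n=0$, so the next planning problem has $\hat P_e=0$. Every probability vector is at $\ell_1$-distance $1$ from $0$. But some pair has $N_e(s,a)\ge t/(SA)$, and its radius is less than $1$. ∎

## Appendix B: Deterministic and Randomized Policies

We recall why a bound on the hitting times of deterministic policies extends to randomized ones. Fix a target state $z$. Let $Q_\pi$ be $P_\pi$ restricted to $\mathcal S\setminus\{z\}$, so that $m_\pi=\sum_{k\ge0}Q_\pi^k\mathbf 1$ is the vector of expected times to reach $z$. Suppose it is finite for all deterministic $\pi$. Among these vectors, let $m$ have the largest sum, and set $m(z)=0$.

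Suppose that $\varepsilon=1+(Pm)(s,a)-m(s)>0$ for some $s\ne z$ and some $a$. Switching the maximizing policy to $a$ at $s$ gives a deterministic $\pi'$ with

$$
m_{\pi'}-m=\varepsilon\sum_{k\ge0}Q_{\pi'}^k\mathbf 1_{\{s\}}\ge\varepsilon\mathbf 1_{\{s\}},
$$

which contradicts the choice of $m$. Thus $m\ge\mathbf 1+Q_\sigma m$ for every randomized policy $\sigma$. Iterating gives $m\ge m_\sigma$.

## Appendix C: Proof of Lemma 3

**Step 1: Choose $\lambda$ and $h$.** Let $\mu=\mu_\pi$ and

$$
\lambda=\frac{\Gamma^*-\Gamma_\pi}{\langle\mu,\beta_\pi\rangle}\ge0,
$$

so that $\Gamma^*-r_\pi-\lambda\beta_\pi$ has mean zero under $\mu$. Since $P_\pi$ is irreducible, the null space of $P_\pi-I$ consists of the constants. Its range therefore has dimension $S-1$. The range lies in the space of functions of $\mu$-mean zero, so it equals that space. Hence there is $h$ with

$$
\Gamma^*-r_\pi-\lambda\beta_\pi=P_\pi h-h. \tag{9}
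$$

Add a constant to $h$ so that $\min h=0$.

**Step 2: $h\le T_{\rm mix}$.** The left side of (9) is at most $1$, because $\Gamma^*\le1$ and $r_\pi,\lambda\beta_\pi\ge0$. Run the chain $(X_k)$ with matrix $P_\pi$ from a state where $h=0$, and let $\tau$ be the time it first reaches a given state $z$. For every $n$,

$$
\mathbb E\,h(X_{\tau\wedge n})=\mathbb E\sum_{k<\tau\wedge n}(P_\pi h-h)(X_k)\le\mathbb E\tau\le T_{\rm mix}.
$$

Letting $n\to\infty$ gives $h(z)\le T_{\rm mix}$.

**Step 3: $\lambda\le T_{\rm mix}$.** Multiply (9) by $\rho(s)$ and sum over $s$. We have $\rho(s)\pi(a|s)=\rho(s,a)$, and (2) gives $\sum_s\rho(s)h(s)=\langle\rho,P'h\rangle$. Therefore

$$
\lambda\langle\rho,\beta\rangle=\big(\Gamma^*-\langle\rho,r\rangle\big)+\langle\rho,P'h-Ph\rangle .
$$

The first term on the right is at most $0$ by hypothesis. For the second, Step 2 gives $\|h-T_{\rm mix}/2\|_\infty\le T_{\rm mix}/2$, so at every pair

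$$
P'h-Ph=(P'-P)\big(h-\tfrac12T_{\rm mix}\big)\le T_{\rm mix}\,\beta .
$$

Thus $\lambda\langle\rho,\beta\rangle\le T_{\rm mix}\langle\rho,\beta\rangle$. Since $\beta>0$, we get $\lambda\le T_{\rm mix}$, and (9) implies (6). ∎

## Appendix D: Proof of Lemma 4

Every epoch except possibly the last has a pair with $\nu_e=N_e^+$, and so contributes at least $1$ to $W$. Hence $E\le1+W$.

If the $j$-th visit to a pair occurs in epoch $e$, then $j\le N_e+\nu_e\le2N_e^+$. That visit contributes at most $2/j$ to $W$. By convexity of $1/x$,

$$
\sum_{j=1}^n\frac1j\le\int_{1/2}^{n+1/2}\frac{dx}x=\log(1+2n).
$$

Let $n_{s,a}$ be the total number of visits to $(s,a)$. These numbers sum to $T$, so concavity of the logarithm gives

$$
W\le2\sum_{s,a}\log(1+2n_{s,a})\le2SA\log\Big(1+\frac{2T}{SA}\Big)=K-1. \qquad∎
$$

## Appendix E: Proof of Theorem 1

In a valid epoch, $(\rho^*,P)$ is feasible for the planning problem. The feasible set is compact, so a maximizer $(\rho_e,P_e)$ exists, and $\langle\rho_e,r\rangle\ge\Gamma^*$. Both $P_e$ and $P$ satisfy (4), so their rows are within $2\beta_e$ of each other in $\ell_1$. Let $h_e$ be the function that Lemma 3 provides for $(\beta_e,P_e,\rho_e,\pi_e)$. In an invalid epoch, put $h_e=0$.

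Fix a round $t$ and condition on the history just before $a_t$ is drawn. This history determines $s_t$ and the epoch $e=e(t)$, together with its validity, $\pi_e$, $\beta_e$ and $h_e$. If the epoch is valid, apply (6) at $s_t$. Otherwise use $\Gamma^*-r\le1$. Taking expectations and using Lemma 2,

$$
\mathbb E\big[\Gamma^*-r(s_t,a_t)\big]\le\mathbb E\big[T_{\rm mix}\,\beta_{e(t)}(s_t,a_t)+h_{e(t)}(s_{t+1})-h_{e(t)}(s_t)\big]+T^{-6}.
$$

Now sum over $t$. On every trajectory, the $h$ terms telescope within each epoch to at most $T_{\rm mix}$. By (3), the radii sum to at most $bEW$. Using $b\ge1$ and Lemma 4,

$$
\mathcal R_{[0,T-1]}\le T_{\rm mix}\,\mathbb E[bEW+E]+1\le T_{\rm mix}\,b\,\mathbb E[E(1+W)]+1\le T_{\rm mix}\,bK^2+1 .
$$

This is (7). For $T\ge2SA$ we have $K=\mathcal O(SA\log(T/SA))$. Substituting the value of $b$ and using $T_{\rm mix}\ge1$ gives (8). Finally, (8) implies (1) because $S^2A^2\log(T/SA)\ge\log2$. ∎
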